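# Coverage Limits of Projection-Based Confidence Intervals in Shape-Constrained Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for a shape-constrained regression coefficient can be formed by drawing from the normal approximation to the unconstrained estimator, projecting the draws onto the constraint set, and taking percentiles. We study its coverage when the unconstrained estimator is Gaussian with known covariance. A sharp lower bound holds for every basis and constraint matrix: the coverage is at least that of an ordinary normal interval whose center has the same median bias. The same argument proves, at every level, the "reverse Cox phenomenon" of monotone regression, previously observed by simulation.

Examples show how much the median bias can cost. Over all covariance matrices, a confidence limit with nominal error $q$ has worst-case error exactly $q\{1+\log(1/q)\}$ under one linear constraint, and $1$ under two or more. We then consider monotone Bernstein polynomials of order $N$ in a balanced two-group function-on-scalar model, with $n$ independent Gaussian measurements on a grid of $m\gg N$ points. When $N\gg n^{2/3}$ and the true slopes are bounded away from zero and infinity, the limiting coverage is strictly above nominal at interior points of differentiability, and it can be arbitrarily small at a kink. In the same model, the worst-case coverage over the sieve tends to zero at every point, however slowly $N$ grows.

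## 1 Introduction

Coefficient functions in functional regression are often known to be nonnegative, monotone or convex. Building on Wang and Ghosh (2012), Ghosal et al. (2022) expand such functions in Bernstein polynomials and express the shape as linear inequalities on the coefficients. Durbán et al. (2026) give a conic alternative based on splines.

To quantify uncertainty, Ghosal et al. (2022, Algorithm 1) simulate from the estimated normal law of the unconstrained estimator, project each draw, and report point-wise percentiles. They do not prove a coverage theorem. Their simulations show nearly nominal average coverage, including 0.946 for a constant function under a monotonicity constraint (their Remark 4 and Scenario S1).

Earlier work points in two directions. Resampling can fail at the boundary of a parameter space (Andrews, 2000) and for monotone estimators (Sen et al., 2010). Freyberger and Reeves (2018) obtain uniform validity under shape restrictions by inverting tests. On the other hand, projected draws also define the projection posterior (Lin and Dunson, 2014), which tends to cover too often. For a step-function sieve in monotone regression, Chakraborty and Ghosal (2021) expressed the limiting coverage through two Brownian motions. Simulation of that limit gave about 0.965 at nominal level 0.95, the opposite of the undercoverage found by Cox (1993) in smoothing problems. Wang and Ghosal (2023) reported similar findings with several covariates. We know of no earlier proof of this reverse Cox phenomenon.

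In this article, we determine how far the projection intervals can be trusted in Gaussian models with known covariance. We show that their spread is never too small, so that undercoverage can arise only from median bias. This yields the reverse Cox phenomenon. We then find the exact worst-case error for a fixed number of constraints. Finally, for monotone Bernstein sieves in a two-group model with independent errors, we find the limiting coverage at large orders and show that no growing order gives uniformly valid intervals.

The lower bound combines two known inequalities. One is the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978). The other says that the probit of a Gaussian-smoothed indicator is 1-Lipschitz. It goes back to Bakry and Ledoux (1996) and also underlies randomized smoothing of classifiers (Cohen et al., 2019; Salman et al., 2019). The smoothed indicator is a bootstrap probability of a region, as studied through curvature expansions by Efron and Tibshirani (1998). Our large-order analysis rests on a new approximate version, for Bernstein fits, of the switch relation of Groeneboom (1985).

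Section 2 describes the models and states the theorems. Section 3 applies them to three scenarios, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Methodology

### 2.1 Modeling Framework

Let $b_j(t)=\binom Nj t^j(1-t)^{N-j}$ and $\rho(t)=(b_0(t),\dots,b_N(t))'$. Write $\Phi$ for the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$ for $0<\alpha<1$.

#### Gaussian coefficient model

Suppose the unconstrained estimator of the basis coefficients satisfies
$$\hat{\boldsymbol\beta}_{ur}\sim N(\boldsymbol\beta,\Delta),\tag{1}$$
with $\Delta$ known and nonsingular. This is the Gaussian approximation on which Algorithm 1 of Ghosal et al. (2022) is based.

Let $\Pi$ be the projection onto $\Theta=\{\mathbf b:\mathbb A\mathbf b\ge0\}$ in the norm given by a positive definite matrix $\Omega$, and put $g(\mathbf b)=\rho(t)'\Pi\mathbf b$. Draw $Z\sim N(\hat{\boldsymbol\beta}_{ur},\Delta)$ and define
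$$C_q=\inf\{c:\Pr(g(Z)\le c\mid\text{data})\ge q\},\qquad I_\alpha(t)=[C_{\alpha/2},C_{1-\alpha/2}].$$
We ignore the Monte Carlo error in these quantiles. With
$$U=\Pr\{g(Z)\le\beta(t)\mid\text{data}\},$$
we have $C_q\le\beta(t)$ if and only if $U\ge q$.

For monotonicity and convexity, $\mathbb A\mathbf 1=0$, so $g(\mathbf b+c\mathbf 1)=g(\mathbf b)+c$. Then $g(Z)$ has a positive conditional density, and
$$\Pr\{\beta(t)\in I_\alpha(t)\}=\Pr(\alpha/2\le U\le1-\alpha/2).\tag{2}$$

#### Two-group function-on-scalar model

Consider $Y(t)=\beta_0(t)+X\beta(t)+\epsilon(t)$, with $X=\pm1$ and independent $N(0,\sigma^2)$ errors of known variance. Each group is measured equally often at each time $t_i=(i-\frac12)/m$, where $m>N$. Let $n$ be the total number of measurements. The design may be dense or sparse within subjects.

The least squares problems for $\beta_0$ and $\beta$ separate, and the second depends only on half the difference of the group means,
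$$\bar Y_i=\beta(t_i)+e_i,\qquad e_i\overset{iid}\sim N(0,\sigma^2m/n).\tag{3}$$
We use the monotone sieve $\mathcal F_N=\{\sum_j\beta_jb_j:\beta_0\le\dots\le\beta_N\}$ and the least squares norm. A projected draw is then the least squares fit in $\mathcal F_N$ to $\bar Y_i+e_i^*$, where $e^*$ is an independent copy of $e$. In (3) we allow $n$ to be any positive number.

### 2.2 A Lower Bound on Coverage

We measure the median bias of the center of the interval by
$$\mu=\Phi^{-1}\big(\Pr\{C_{1/2}\le\beta(t)\}\big).$$

**Theorem 1.** *In model (1), for every $\mathbb A$, $\Omega$, $\alpha$ and every real target $\beta(t)$,*
$$\Pr\{\beta(t)\in I_\alpha(t)\}\ \ge\ \Phi(\mu+z)-\Phi(\mu-z).\tag{4}$$
*If $\mu$ is finite, the inequality is strict unless $\{g\le\beta(t)\}$ is a half-space up to a null set. Equality is attained for every real $\mu$.*

**Proof:** See Appendix A.

*Remark 1:* The right side of (4) is the coverage of an ordinary normal interval that is biased by $\mu$ standard errors. It equals $1-\alpha$ when $\mu=0$. If $C_{1/2}$ falls below the target with probability between 0.4 and 0.6, a 95% interval has coverage at least 0.942. The proof uses only the measurability of $g$, so it covers any basis and the bivariate constraints of function-on-function regression.

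### 2.3 Worst-Case Error at a Fixed Order

We next ask what can be guaranteed without information on $\mu$.

**Theorem 2.** *Consider model (1) under the following conditions.*

*(C1) $\Omega=\Delta^{-1}$.*

*(C2) The $R$ rows of $\mathbb A$ and the vector $\rho(t)'$ are linearly independent.*

*(C3) $\boldsymbol\beta\in\Theta$ and $\beta(t)=\rho(t)'\boldsymbol\beta$.*

*Then, for $0<q<1/2$,*
$$\sup_{\Delta,\boldsymbol\beta}\max\big[\Pr\{C_q>\beta(t)\},\ \Pr\{C_{1-q}<\beta(t)\}\big]=\begin{cases}q,&R=0,\\ q\{1+\log(1/q)\},&R=1,\\ 1,&R\ge2.\end{cases}$$

**Proof:** See Appendix B.

*Remark 2:* One constraint can raise a nominal error of 2.5% to 11.7%, and no further. Condition (C2) holds for the monotonicity and convexity matrices, because they have full row rank, $\mathbb A\mathbf 1=0$ and $\rho(t)'\mathbf 1=1$. Every $\Delta$ occurs in scalar-on-function regression, since the regressors $\int X(t)b_j(t)\,dt$ can be given any Gram matrix.

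### 2.4 Coverage at a Growing Order

Let $W_1,W_2$ be independent two-sided standard Brownian motions. For $a_-,a_+>0$, put $D(v)=a_-v^2/2$ for $v\le0$ and $D(v)=a_+v^2/2$ for $v\ge0$. Define
$$U_\lambda=\Pr\Big\{\inf_{v>0}(W_1+W_2+D)(v)<\inf_{v<0}(W_1+W_2+D)(v)\ \Big|\ W_1\Big\}.$$
By Brownian scaling, its law depends only on $\lambda=a_+/a_-$. Put
$$c_\alpha(\lambda)=\Pr(\alpha/2\le U_\lambda\le1-\alpha/2).$$
The variable $U_1$ is the limit variable of Chakraborty and Ghosal (2021), and $c_\alpha(1)$ is their limiting coverage.

**Theorem 3.** *The law of $U_\lambda$ has no atoms. Moreover:*

*(a) $\Pr(U_1\le q)=\Pr(U_1\ge1-q)<q$ for every $0<q<1/2$. In particular, $c_\alpha(1)>1-\alpha$ for every $0<\alpha<1$.*

*(b) The function $c_\alpha$ is continuous and tends to zero as $\lambda\to0$ or $\lambda\to\infty$.*

**Proof:** See Appendix C.

*Remark 3:* Part (a) is the reverse Cox phenomenon. With $\le$ in place of $<$, Lemma 1 gives $\Pr(U<q)\le q$ for any $U=\Pr(\xi+\xi^*\in E\mid\xi)$ that is symmetric about $1/2$, where $\xi,\xi^*$ are independent copies of a centered Gaussian process. The argument is therefore not specific to one covariate.

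The same variables govern the Bernstein intervals.

**Theorem 4.** *Consider model (3), with true coefficient function $\beta_n$ and a fixed $t\in(0,1)$, under the following conditions.*

*(H1) $\sup_s|\beta_n(s)-\beta(s)|=o(n^{-1/3})$ for a fixed function $\beta$.*

*(H2) All difference quotients of $\beta$ lie in $[1/L,L]$ for some finite $L$, and $\beta$ has left and right derivatives $a_-$ and $a_+$ at $t$.*

*(H3) $n\to\infty$, $N/n^{2/3}\to\infty$ and $m/N\to\infty$.*

*Then $\Pr\{\beta_n(t)\in I_\alpha(t)\}\to c_\alpha(a_+/a_-)$. If $\beta$ is differentiable at $t$, the limit is strictly larger than $1-\alpha$.*

**Proof:** See Appendix D.

*Remark 4:* In a sparse design with $m$ of order $n$, condition (H3) is compatible with the requirement $N\log N/n\to0$ in the consistency theorems of Ghosal et al. (2022).

## 3 Examples

All three scenarios concern model (3). The corollaries are proved in Appendix E.

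### Scenario A: a point-symmetric coefficient function

Symmetry removes the median bias and gives a guarantee at every sample size.

**Corollary 1.** *Suppose $\beta(s)+\beta(1-s)=2\beta(1/2)$ for all $s$. Then, for every $n$ and all $m>N\ge2$,*
$$\Pr\{\beta(1/2)\in I_\alpha(1/2)\}>1-\alpha.$$

The function $\beta$ need not belong to the sieve, and it may be constant.

### Scenario B: an increasing coefficient function with a kink

Let $\beta$ be continuous and piecewise linear, with slope $1$ before $t$ and slope $\lambda>0$ after $t$. By Theorems 3 and 4, every number in $(0,1-\alpha]$ is the limiting coverage under (H3) for some $\lambda$. Thus strict monotonicity does not ensure validity. Rescaling this example removes the lower bound on $N$.

**Corollary 2.** *Fix $t\in[0,1]$ and $0<\alpha<1$. If $N\to\infty$ and $m/N\to\infty$, then, whatever the values of $n$,*
$$\inf_{\beta\in\mathcal F_N}\Pr\{\beta(t)\in I_\alpha(t)\}\to0.$$

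The true function here lies in the sieve, so there is no approximation error. Since $\alpha$ is arbitrary, no fixed recalibration of the nominal level restores uniform validity.

### Scenario C: a constant coefficient function

**Corollary 3.** *Suppose $\beta$ is constant, $N\to\infty$ and $m/N\to\infty$. Then, for every $t\in[0,1]$,*
$$\limsup\Pr\{\beta(t)\in I_\alpha(t)\}\le\frac4{\pi\alpha}\arcsin\sqrt{\min(t,1-t)}.$$

For a constant function, the intervals therefore overcover at the midpoint for every $N\ge2$, while their coverage at the endpoints tends to zero. The latter reflects the familiar endpoint bias of monotone estimators (Woodroofe and Sun, 1993). Coverage averaged over $t$ can hide both effects.

## 4 Discussion

For Gaussian data with known covariance, projection intervals are valid whenever their center is median unbiased, and (4) is the best possible bound in terms of that bias. Correcting the median bias is therefore enough to repair them, and Theorem 2 and Corollary 2 show that some repair is needed for uniform validity.

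Several questions remain open. We have not found the limiting coverage at a general point for a fixed, strictly increasing function when $N\to\infty$ with $N=O(n^{2/3})$. Theorem 4 treats monotonicity with independent errors, and does not cover dependence within curves or an estimated pre-whitening matrix. Convexity lacks the reflection symmetry used in Theorem 3. Theorem 1 still applies to it, but we do not know the limiting median bias.

## Appendix A: Proof of Theorem 1

Let $\gamma$ be a centered Gaussian measure on a separable Fréchet space. Let $H$ be its Cameron–Martin space, with norm $|\cdot|$ and closed unit ball $\mathbb B$. For $h\in H$, the translate of $\gamma$ by $h$ has density $\ell_h=\exp(\hat h-|h|^2/2)$, where $\hat h\sim N(0,|h|^2)$ under $\gamma$. A *half-space* is a set $\{\hat h\ge c\}$ with $h\ne0$.

The isoperimetric inequality (Borell, 1975) states that, for a Borel set $M$ and $x>0$, the inner measure of $M+x\mathbb B$ is at least $\Phi(\Phi^{-1}(\gamma(M))+x)$.

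For a Borel set $E$, define
$$U(y)=\gamma(E-y),\qquad f=\Phi^{-1}\circ U,\qquad G(s)=\gamma\{f\ge s\}.$$
Call $y$ *regular* if $0<U(y)<1$ and $E-y$ is not almost surely equal to a half-space.

**Lemma 1.** *For every real $s$ and $x>0$,*
$$G(s-x)\ge\Phi\big(\Phi^{-1}(G(s))+x\big).\tag{5}$$
*The inequality is strict if $0<G(s)<1$ and almost every $y$ is regular.*

**Proof.** We have $U(y+h)=\int_{E-y}\ell_h\,d\gamma$. By the Neyman–Pearson lemma, among sets of a given measure this integral is largest, uniquely up to null sets, for a half-space $\{\hat h\ge c\}$. Hence
$$f(y+h)\le f(y)+|h|,\tag{6}$$
with strict inequality if $y$ is regular and $h\ne0$. Put $M=\{f\ge s\}$. By (6), $M+x\mathbb B\subset\{f\ge s-x\}$, so the isoperimetric inequality gives (5).

Now assume the additional conditions, and suppose that equality holds in (5). Put $\kappa=\Phi^{-1}(G(s))$. Applying (5) from $s$ to $s-x'$, and from $s-x'$ to $s-x$, shows that
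$$G(s-x')=\Phi(\kappa+x')\qquad(0\le x'\le x).$$
Thus $\{f\ge s-x'\}$ and $M+x'\mathbb B$ differ by a null set, and $\{s-x<f<s\}$ has positive measure.

Choose a regular $y$ in the last set that avoids these null sets for all rational $x'$. There are then $h_k\in H$ with
$$f(y+h_k)\ge s,\qquad\limsup_k|h_k|\le s-f(y).$$
Along a subsequence, $h_k$ converges weakly to some $h$ with $|h|\le s-f(y)$.

The densities $\ell_{h_k}$ are bounded in $L_2(\gamma)$. Also, for every $h'\in H$,
$$\int\ell_{h_k}\ell_{h'}\,d\gamma=e^{\langle h_k,h'\rangle}\to e^{\langle h,h'\rangle}.$$
The functions $\ell_{h'}$ span a dense subspace of $L_2(\gamma)$, so $\ell_{h_k}\to\ell_h$ weakly. Therefore $f(y+h)\ge s\ge f(y)+|h|$. Since $f(y)<s$, we have $h\ne0$, which contradicts the strict form of (6). ∎

**Proof of Theorem 1.** Take $\gamma=N(0,\Delta)$ and $E=\{y:g(\boldsymbol\beta+y)\le\beta(t)\}$. Then $\Pr\{C_q\le\beta(t)\}=G(\Phi^{-1}(q))$, and $G(0)=\Phi(\mu)$. Applying (5) with $x=z$, at $s=0$ and at $s=z$, gives
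$$G(-z)\ge\Phi(\mu+z),\qquad G(z)\le\Phi(\mu-z).$$
The coverage is at least $G(-z)-G(z)$, which proves (4).

If $\mu$ is finite, then $0<\gamma(E)<1$. All translates of $\gamma$ are equivalent, so every $y$ is regular unless $E$ is almost surely a half-space. This gives strictness.

Without constraints, $I_\alpha(t)$ is the usual normal interval and equality holds. In that case $\mu$ takes every real value as $\beta(t)-\rho(t)'\boldsymbol\beta$ varies. ∎

## Appendix B: Proof of Theorem 2

Center at $\boldsymbol\beta$ and whiten. The data and the draw become $\xi$ and $\xi+\xi^*$, with $\xi,\xi^*$ independent standard normal vectors. By (C1), the projection becomes Euclidean. By (C2), a suitable $\Delta$ gives the $R$ constraint functionals and the evaluation functional any positive definite Gram matrix. The case $R=0$ is immediate.

**The case $R=1$.** Rotate so that the constraint is $y_1\ge-h$, with $h\ge0$. Rescale the evaluation functional to $cy_1+sy_2$, with $c^2+s^2=1$ and $s>0$. Changing its sign exchanges the two error probabilities, so we may assume $c\ge0$. If $c=0$, both errors equal $q$. Otherwise,
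$$\{g\le\beta(t)\}=\{c\max(y_1,-h)+sy_2\le0\}=\{cy_1+sy_2\le0,\ sy_2\le ch\}.$$

Put $X_1=-(c\xi_1+s\xi_2)$ and $X_2=-\xi_2$. These are standard normal with correlation $s$. For an independent copy $(X_1',X_2')$,
$$U=\Pr(X_1'\le X_1,\ X_2'\le X_2+ch/s\mid X_1,X_2).$$
Since $U\le\Phi(X_1)$, we obtain $\Pr\{C_{1-q}<\beta(t)\}\le\Pr(U\ge1-q)\le q$.

In the other direction,
$$U\ge\int_{-\infty}^{X_1}\Phi\Big(\frac{X_2-sx}{c}\Big)\,d\Phi(x)\ge\Phi(X_1)\,\Phi\Big(\frac{X_2-sX_1}{c}\Big).$$
The right side is a product of two independent uniform variables. Comparisons of this kind are known for Kendall distributions (Capéraà et al., 1997). Hence
$$\Pr\{C_q>\beta(t)\}=\Pr(U<q)\le q\{1+\log(1/q)\}.$$
When $h=0$ and $s\downarrow0$, the variable $U$ converges to $\Phi(-\xi_1)\Phi(-\xi_2)$. The bound is therefore the supremum.

**The case $R\ge2$.** Take $\boldsymbol\beta=0$. Choose $\Delta$ so that two constraints are $y_2\ge\pm\varepsilon y_1$, the evaluation functional is $y_2+\varepsilon^2y_3$, and any other constraints involve only $y_4,y_5,\dots$.

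Fix $y$ with $y_1y_2\ne0$ and let $\varepsilon\downarrow0$. If $y_2>0$, then $g(y)\to y_2>0$. If $y_2<0$, then for small $\varepsilon$,
$$g(y)=\frac{\varepsilon(|y_1|+\varepsilon y_2)}{1+\varepsilon^2}+\varepsilon^2y_3>0.$$
Thus $\mathrm EU=\Pr\{g(\xi+\xi^*)\le0\}\to0$, and so $\Pr(U<q)\to1$. ∎

## Appendix C: Proof of Theorem 3

Let $\gamma$ be two-sided Wiener measure on $C(\mathbb R)$, and let
$$E=\Big\{w:\inf_{v>0}(w+D)(v)<\inf_{v<0}(w+D)(v)\Big\}.$$
Then $U_\lambda=U(W_1)$ in the notation of Appendix A.

**No ties.** For $W=W_1+W_2$, the two infima are independent. The right infimum is almost surely negative, so it equals the infimum over $v\ge\varepsilon$ for some rational $\varepsilon>0$. The latter is $W(\varepsilon)$ plus an independent variable, and so has no atoms. The two infima therefore differ almost surely.

**Regularity and absence of atoms.** Fix a continuous path $w$ of at most linear growth; almost every path has this property. Take a smooth function $k$ that is supported in $[1,2]$ and takes both signs. As $s\to\pm\infty$, adding $sk$ sends the right infimum to $-\infty$ and leaves the left one unchanged. Hence $U(w+sk)\to1$ in both directions.

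Using $k(-\cdot)$ in place of $k$ sends $U$ to zero. By (6), it follows that $0<U(w)<1$. The function $s\mapsto U(w+sk)$ is thus not monotone. It would be monotone if $E-w$ were a half-space, so $w$ is regular.

Moreover,
$$U(w+sk)=e^{-s^2|k|^2/2}\int_{E-w}e^{s\hat k}\,d\gamma$$
is analytic and nonconstant in $s$, so its level sets are countable. Write $W_1$ as a normal multiple of $k$ plus an independent remainder. Conditioning on the remainder shows that $U_\lambda$ has no atoms.

**Part (a).** Time reversal shows that $U_\lambda$ and $1-U_{1/\lambda}$ have the same law. For $\lambda=1$, this gives $G(0)=1/2$. The strict form of Lemma 1, with $s=0$ and $x=-\Phi^{-1}(q)$, yields $\Pr(U_1\ge q)>1-q$. Symmetry and the absence of atoms give (a).

**Part (b).** Take $a_-=1$ and $a_+=\lambda$. Both infima are continuous in $\lambda$, and ties have probability zero. Hence $U_{\lambda'}\to U_\lambda$ in probability as $\lambda'\to\lambda$. Since $U_\lambda$ has no atoms, $c_\alpha$ is continuous.

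As $\lambda\downarrow0$, the right infimum tends to $-\infty$ almost surely. Therefore
$$c_\alpha(\lambda)\le(2/\alpha)\,\mathrm E(1-U_\lambda)\to0.$$
Finally, $c_\alpha(\lambda)=c_\alpha(1/\lambda)$. ∎

## Appendix D: Proof of Theorem 4

### An approximate switch relation

Write $\langle\phi,\psi\rangle=m^{-1}\sum_i\phi(t_i)\psi(t_i)$. For $0\le j\le N+1$, define
$$H_j=\sum_{k<j}b_k,\qquad G_j=1-H_j,\qquad x_j=\frac j{N+1}.$$
Let $B_j$ be the $j$th order statistic of $N$ uniform variables, with $B_0=0$ and $B_{N+1}=1$. Then, for $0<s<1$,
$$H_j(s)=\Pr(B_j\ge s),\qquad\mathrm EB_j=x_j,\qquad\operatorname{Var}B_j=\frac{x_j(1-x_j)}{N+2}.$$

Given values $y_1,\dots,y_m$, let $\hat f=\sum_j\hat\beta_jb_j$ be their least squares fit in $\mathcal F_N$. Put
$$J=\#\{j:\hat\beta_j<0\},\qquad S_j=\langle y,H_j\rangle,\qquad l=\lceil4\sqrt{N+1}\,\rceil,\qquad\omega=\max_{|j-J|\le l}|S_j-S_J|.$$

**Lemma 2.** *If $N$ and $m/N$ exceed an absolute constant, then*
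$$S_J\le\min_jS_j+9\omega.\tag{7}$$
*Moreover, whenever $|t-x_J|>2/m$,*
$$\operatorname{sign}(t-x_J)\,\hat f(t)\ge-\frac{9\omega}{|t-x_J|-2/m}.\tag{8}$$

**Proof.** The cone $\mathcal F_N$ is generated by $\pm1$ and $G_1,\dots,G_N$. The optimality conditions therefore give $S_j\ge\langle\hat f,H_j\rangle$. Equality holds if $j\in\{0,N+1\}$ or $\hat\beta_j>\hat\beta_{j-1}$, and in particular for $j=J$.

Write $\hat f=f^+-f^-$, where
$$f^+=\sum_{j\ge J}\hat\beta_jb_j,\qquad f^-=\sum_{j<J}|\hat\beta_j|b_j.$$
Both are nonnegative, $f^+$ is nondecreasing, and $f^-$ is nonincreasing. Put
$$p_+=\langle f^+,H_J\rangle,\qquad p_-=\langle f^-,G_J\rangle,\qquad p=p_++p_-.$$
Expanding the right side of $S_j-S_J\ge\langle f^+-f^-,H_j-H_J\rangle$ gives
$$S_j-S_J\ge\begin{cases}\langle f^+,H_j\rangle-p,&j\ge J,\\ \langle f^-,G_j\rangle-p,&j\le J.\end{cases}\tag{9}$$

We claim that $p\le9\omega$. If $J\in\{0,N+1\}$, then $p=0$. Otherwise put $j_+=\min(J+l,N+1)$ and $j_-=\max(J-l,0)$.

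For a binomial variable $K$ with parameters $N$ and $s$,
$$\frac{f^+(s)}{G_J(s)}=\mathrm E(\hat\beta_K\mid K\ge J),\qquad\frac{H_{j_+}(s)}{H_J(s)}=\frac1{\Pr(K<J\mid K<j_+)}.$$
Both are nondecreasing in $s$, because the binomial family has a monotone likelihood ratio. Likewise, $f^-/H_J$ and $G_{j_-}/G_J$ are both nonincreasing. Chebyshev's association inequality, with weights $G_J(t_i)H_J(t_i)$, now gives
$$p_+\le r_+\langle f^+,H_{j_+}\rangle,\qquad p_-\le r_-\langle f^-,G_{j_-}\rangle,$$
where
$$r_+=\frac{\langle H_J,G_J\rangle}{\langle H_{j_+},G_J\rangle},\qquad r_-=\frac{\langle H_J,G_J\rangle}{\langle H_J,G_{j_-}\rangle}.$$
Together with (9), this yields
$$p\le(r_++r_-)(\omega+p).\tag{10}$$

The product $H_iG_j$ has total variation at most $2$. Hence $\langle H_i,G_j\rangle$ is within $2/m$ of
$$\int_0^1H_iG_j=\mathrm E(B_i-B_j')_+,$$
where $B_j'$ is a copy of $B_j$ independent of $B_i$. Up to these errors, the numerator of $r_\pm$ is at most $(\operatorname{Var}B_J/2)^{1/2}$, and the denominator is at least $\delta_\pm=|x_{j_\pm}-x_J|$. Since $\delta_\pm\ge1/(N+1)$, the errors are an arbitrarily small fraction of $\delta_\pm$ when $m/N$ is large. Apart from them, there are two cases.

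- If $j_\pm=J\pm l$, then $\delta_\pm\ge4/\sqrt{N+1}$, and the ratio is at most $1/(4\sqrt8)$.
- Otherwise $\delta_\pm$ is $x_J$ or $1-x_J$. Then $\operatorname{Var}B_J\le\delta_\pm/(N+1)\le\delta_\pm^2$, and the ratio is at most $1/\sqrt2$.

For large $N$, the second case occurs on at most one side. As $1/\sqrt2+1/(4\sqrt8)<0.8$, we obtain $r_++r_-\le0.9$. Now (10) proves the claim, and (9) gives (7).

If $t>x_J+2/m$, the monotonicity of $f^-$ gives
$$9\omega\ge p_-\ge f^-(t)\Big(\int_0^tG_J-\frac2m\Big)\ge f^-(t)\Big(t-x_J-\frac2m\Big).$$
Since $\hat f\ge-f^-$, this is (8). The case $t<x_J-2/m$ follows in the same way from $p_+$. ∎

### Proof of the theorem

Dividing the data by $\sigma$ does not change $a_+/a_-$, so take $\sigma=1$. Let $\tilde f$ be the projected draw. Fix a real $c$ and apply Lemma 2 to
$$y_i=\beta_n(t_i)+e_i+e_i^*-\beta(t)-cn^{-1/3}.$$
The corresponding fit is $\hat f=\tilde f-\beta(t)-cn^{-1/3}$. With $\mathcal Y(s)=m^{-1}\sum_{t_i\le s}y_i$, we have $S_j=\mathrm E_B\mathcal Y(B_j)$, where $\mathrm E_B$ averages over $B_j$ only.

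**Step 1: Rescaling.** Put
$$\Gamma_n(v)=n^{2/3}\{\mathcal Y(t+n^{-1/3}v)-\mathcal Y(t)\}.$$
The variables $n^{2/3}e_i/m$ are independent and normal with variance $n^{1/3}/m$. For every $n$, we may therefore realize them as consecutive increments of one two-sided Brownian motion $W_1$, with the origin at $t$. Realize the $e_i^*$ in the same way from $W_2$, and put $W=W_1+W_2$.

Fix continuous paths of at most linear growth. Constants $C$ below may depend on these paths and on $c$, but not on $n$. Write $\Gamma_n=D_n+V_n$, where
$$D_n(v)=n^{2/3}\int_t^{t+n^{-1/3}v}\{\beta(s)-\beta(t)\}\,ds.$$
By (H2),
$$D_n(v)\ge\frac{v^2}{2L},\qquad|D_n'(v)|\le L|v|,$$
and $D_n\to D$ locally uniformly.

The error from replacing the sum of $\beta(t_i)-\beta(t)$ by its integral is $O(n^{2/3}/m)=o(1)$. Using (H1) as well, we obtain $|V_n(v)|\le C(1+|v|)$ and $V_n(v)\to W(v)-cv$ locally uniformly. Thus $\Gamma_n$ converges locally uniformly to
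$$\Gamma(v)=W(v)+D(v)-cv.$$

**Step 2: Locating the sign change.** Put $v_j=n^{1/3}(x_j-t)$ and $\zeta_j=n^{1/3}(B_j-x_j)$. Then
$$\tilde S_j:=n^{2/3}\{S_j-\mathcal Y(t)\}=\mathrm E_B\Gamma_n(v_j+\zeta_j).$$
By (H3),
$$\max_j\mathrm E\zeta_j^2\le\frac{n^{2/3}}N\to0,\qquad\max_{|j-J|\le l}|v_j-v_J|\to0.$$
The bounds in Step 1 therefore give
$$|\tilde S_j-D_n(v_j)|\le C(1+|v_j|),\qquad n^{2/3}\omega\le C(1+|v_J|).$$
Comparing $J$ in (7) with the index whose $v_j$ is nearest to zero, we obtain $v_J^2/(2L)\le C(1+|v_J|)$. Hence $v_J$ is bounded.

Next, $|\Gamma_n(v)|\le C(1+v^2)$ and $\max_j\mathrm E\zeta_j^2\to0$. Consequently $\tilde S_j-\Gamma(v_j)\to0$, uniformly over $v_j$ in any compact set. It follows that $n^{2/3}\omega\to0$. The grid $\{v_j\}$ becomes dense in $\mathbb R$, so (7) shows that every limit point of $v_J$ is a global minimizer of $\Gamma$.

**Step 3: The sign of the draw.** Suppose $W\in E$, with $E$ as in Appendix C. The two one-sided infima of $\Gamma$ are continuous in $c$. For some $c<0$, all minimizers of $\Gamma$ are therefore positive. Step 2 and (8) then give
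$$\limsup n^{1/3}\{\tilde f(t)-\beta(t)\}\le c<0.$$
By (H1), $\tilde f(t)<\beta_n(t)$ for all large $n$. If the left infimum of $W+D$ is strictly smaller than the right one, a small $c>0$ gives $\tilde f(t)>\beta_n(t)$ in the same way.

Ties have probability zero, so
$$\mathbf 1\{\tilde f(t)\le\beta_n(t)\}\to\mathbf 1\{W\in E\}\quad\text{almost surely}.$$
Taking expectations given $W_1$ shows that $U\to U_\lambda$ almost surely, with $\lambda=a_+/a_-$. The limit has no atoms, so (2) gives the limiting coverage. The last assertion follows from Theorem 3(a). ∎

## Appendix E: Proofs of the Corollaries

**Proof of Corollary 1.** The map $\phi\mapsto2\beta(1/2)-\phi(1-\cdot)$ preserves $\mathcal F_N$, least squares distances and the law of the data. It reflects $g$ about $\beta(1/2)$, so $C_{1/2}$ is symmetric about $\beta(1/2)$. Adding a constant to the data adds the same constant to $C_{1/2}$, which therefore has no atoms. Hence $\mu=0$.

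Since $g(\mathbf b+c\mathbf 1)=g(\mathbf b)+c$, the set $\{g\le\beta(1/2)\}$ is the region below the graph of a continuous function. It can be a half-space up to a null set only if $g$ is affine.

On $\Theta$, $g$ is evaluation of the polynomial at $1/2$. On the set of polynomials whose projection is constant, $g$ is the average over the design points. Each of these two sets is defined by $N$ linearly independent inequalities and has nonempty interior. If $g$ were affine, the two linear functionals would coincide. They differ at $(s-1/2)^2$, so the strict form of Theorem 1 applies. ∎

**Proof of Corollary 3.** Take $\sigma=1$, $\beta=0$ and $0<t<1$. Apply Lemma 2 to $y_i=\sqrt n\,(e_i+e_i^*)-c$, realizing the errors from the increments of $W=W_1+W_2$ on $[0,1]$. Then
$$\max_j|S_j-\{W(x_j)-cx_j\}|\to0.$$
Thus $\omega\to0$, and every limit point of $x_J$ minimizes $W(s)-cs$ on $[0,1]$.

Let $\tau$ be the almost surely unique minimizer of $W$ on $[0,1]$. The argument of Step 3 and Lévy's arcsine law give
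$$\Pr\{\tilde f(t)>0\}\to\Pr(\tau<t)=\frac2\pi\arcsin\sqrt t.$$
This limit also holds at $t=0$, because $\tilde f(0)\le\tilde f(t')$ for every $t'>0$. By (2) and Markov's inequality, the coverage is at most $(2/\alpha)\Pr\{\tilde f(t)>0\}$. Reflection gives the bound with $1-t$ in place of $t$. ∎

**Proof of Corollary 2.** The endpoints are covered by Corollary 3. For $0<t<1$, let $\beta$ be the function of Scenario B, and put
$$\beta_N=\sum_j\beta(j/N)\,b_j\in\mathcal F_N.$$
Since $\beta$ is Lipschitz, $\sup|\beta_N-\beta|=O(N^{-1/2})=o(N^{-1/3})$.

The procedure is scale equivariant. The coverage in (3) at the function $\sqrt{N/n}\,\beta_N\in\mathcal F_N$ therefore equals the coverage at $\beta_N$ with $n$ replaced by $N$. Conditions (H1)–(H3) hold for the latter problem, so this coverage tends to $c_\alpha(\lambda)$. Letting $\lambda\downarrow0$ and applying Theorem 3(b) completes the proof. ∎

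## References

Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68, 399–405.

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae* 123, 259–281.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Capéraà, P., Fougères, A.-L. and Genest, C. (1997). A stochastic ordering based on a decomposition of Kendall's tau. In *Distributions with Given Marginals and Moment Problems*. Kluwer.

Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Annals of Statistics* 49, 1011–1028.

Cohen, J., Rosenfeld, E. and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. *International Conference on Machine Learning*.

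Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics* 21, 903–923.

Durbán, M., Guerrero, V. and Molero-Río, C. (2026). A conic optimization framework for shape-constrained functional regression analysis. arXiv:2611.20825.

Efron, B. and Tibshirani, R. (1998). The problem of regions. *Annals of Statistics* 26, 1687–1718.

Freyberger, J. and Reeves, B. (2018). Inference under shape restrictions. Working paper.

Ghosal, R., Ghosh, S., Urbanek, J., Schrack, J. A. and Zipunnikov, V. (2022). Shape-constrained estimation in functional regression with Bernstein polynomials. arXiv:2209.04476.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II. Wadsworth.

Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* 101, 303–317.

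Salman, H. et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems* 32.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Annals of Statistics* 38, 1953–1977.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics* 9, 9–18.

Wang, J. and Ghosh, S. K. (2012). Shape restricted nonparametric regression with Bernstein polynomials. *Computational Statistics & Data Analysis* 56, 2729–2741.

Wang, K. and Ghosal, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Annals of Statistics* 51, 1376–1400.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statistica Sinica* 3, 501–515.
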